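# A Short Proof of Local Testability and Self-Correctability for q-ary Sparse Linear Codes with Small Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that linear codes over a finite field with polynomially many codewords and polynomially small bias are strongly locally testable and self-correctable with a constant number of queries. The only tool is the orthogonality of characters. Soundness follows from comparing two consecutive moments, with no use of Krawtchouk polynomials, the Johnson bound or a linearity-testing theorem. All constants are independent of the field size $q$. A separate short argument shows that, for codes with polynomially many codewords, both results still hold when small bias is weakened to distance at least $1-\frac1q-n^{-\gamma}$, for a constant $\gamma>0$.

## 1 Introduction

We study how to detect and correct errors in a word by reading only a few of its symbols. Throughout, $C\subseteq F_q^n$ is a linear code, and $C^\perp$ is its dual with respect to $\langle x,y\rangle=\sum_i x_iy_i$. We write $\delta(x,y)$ for the fraction of coordinates on which $x$ and $y$ differ, $\delta(v,C)$ for the distance from $v$ to a nearest codeword, and $\delta(C)$ for the minimum distance. The code is *$n^t$-sparse* if $|C|\le n^t$. It is *$\epsilon$-biased* if $|\delta(c,0)-(1-\frac1q)|\le\epsilon$ for every nonzero $c\in C$.

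DEFINITION 1.1. *$C$ is strongly $K$-locally testable, with soundness $s>0$, if some randomized algorithm reads at most $K$ symbols of its input $v\in F_q^n$, always accepts when $v\in C$, and otherwise rejects with probability at least $s\cdot\delta(v,C)$.*

DEFINITION 1.2. *$C$ is $K$-self-correctable, with radius $\tau>0$, if some randomized algorithm, given $i\in[n]$, reads at most $K$ symbols of $v$ and returns $c_i$ with probability at least $2/3$ whenever $c\in C$ and $\delta(v,c)\le\tau$.*

### 1.1 Prior work and motivation

Blum, Luby and Rubinfeld [3] established both properties for the Hadamard code. Building on Kaufman and Litsyn [4], Kaufman and Sudan [5] established them for all sparse binary linear codes with small bias. Machmouchi [10] extended their argument to $F_q$, and hers are the theorems we reprove. These proofs count dual codewords of a fixed weight, which requires estimates for Krawtchouk polynomials. The tester is then analyzed with the Johnson bound and a case distinction on $\delta(v,C)$, and the corrector by inclusion-exclusion over punctured codes.

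Kopparty and Saraf [7, 8] found a simpler route, which also covers abelian groups and, for binary codes, the high-error regime. They observed that a sum of a few independent columns of a generator matrix is nearly uniform. This lets them simulate a received word for a Hadamard code, apply a linearity-testing theorem to it, and transfer the conclusion back to $v$. We use their observation, in the form of Lemma 5, but need no reduction.

Our other ingredients also have precedents. The tester is a version of Kiwi's test [6]. The same test on subsets of a vector space, and its expression through moments, appear in Larsen, Mittal, Richelson and Roy [9, Section 4.2]. Bounding an odd moment by the largest term times an even moment is the method of Bellare, Coppersmith, Håstad, Kiwi and Sudan [2]; see also [11] for ratios of moments in homomorphism testing. We will also use that a function with nonnegative Fourier transform has no more mass on a coset than on the subgroup itself. This is a classical fact, familiar from lattices [1].

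### 1.2 Summary of results

Fix real numbers $t,\gamma>0$. Let $k$ be the smallest **even** integer with $k\ge 2(t+4)/\gamma$, and let $K=\max\{k+1,\lceil 4^{1/\gamma}\rceil\}$. The following are the two main theorems of [10], with explicit constants.

**Theorem 1.** *Every $n^t$-sparse, $n^{-\gamma}$-biased linear code $C\subseteq F_q^n$ is strongly $K$-locally testable, with soundness $1/4$.*

**Theorem 2.** *Every $n^t$-sparse, $n^{-\gamma}$-biased linear code $C\subseteq F_q^n$ is $K$-self-correctable, with radius $1/(4K)$.*

The difficulty in Theorem 1 is that the hypotheses concern the weights in $C$, while the rejection probability depends on the weights in an arbitrary coset $v+C$. Our point is that the coset needs no separate study. The test with $k+1$ queries is governed by an odd moment of the coset, which is at most $1-\delta(v,C)$ times the preceding even moment. That even moment governs the test with $k$ queries. Since no word passes a test more often than a codeword does, it is at most the corresponding moment of $C$, which the hypotheses control directly.

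The paper [10] ends by asking whether large distance can replace small bias in either theorem. For testing binary codes, this was shown in [5]. A small modification of our argument gives both statements over every finite field.

**Theorem 3.** *There are $K',s,\tau'>0$, depending only on $t$ and $\gamma$, such that every $n^t$-sparse linear code $C\subseteq F_q^n$ with $\delta(C)\ge1-\frac1q-n^{-\gamma}$ is strongly $K'$-locally testable with soundness $s$, and $K'$-self-correctable with radius $\tau'$.*

### 1.3 Organization of the paper

Section 2 contains the one identity and the one estimate that we need. Theorem 1 is proved in Section 3 and Theorem 2 in Section 4. Section 5, which is not needed for either, proves Theorem 3.

## 2 Random low-weight words and the dual code

Fix a nontrivial additive character $\chi:F_q\to\mathbb C$. Thus $\chi(a+b)=\chi(a)\chi(b)$, $|\chi(a)|=1$ and $\sum_{a\in F_q}\chi(a)=0$. For $u\in F_q^n$, put

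$$\beta(u)=1-\frac{q}{q-1}\,\delta(u,0)\ \in[-1,1].$$

Let $e_1,\dots,e_n$ be the standard basis. A *step* is a random vector $\lambda e_i$, where $\lambda\in F_q\setminus\{0\}$ and $i\in[n]$ are uniform and independent. Let $Y_\ell$ be the sum of $\ell$ independent steps. Repeated indices are allowed, and $\langle Y_\ell,v\rangle$ can be computed from at most $\ell$ symbols of $v$.

**Lemma 4.** *For every linear code $C$, every $\ell\ge1$ and all $v,z\in F_q^n$,*

$$\sum_{c\in C}\chi(\langle z,c\rangle)\,\beta(v-c)^\ell=|C|\cdot\mathbb E\Big[\chi(\langle Y_\ell,v\rangle)\,\mathbf 1\{Y_\ell\in z+C^\perp\}\Big].$$

*Proof.* The average of $\chi(\lambda a)$ over $\lambda\ne0$ is $1$ if $a=0$, and $-\frac1{q-1}$ otherwise. Hence a single step satisfies $\mathbb E\,\chi(\langle\lambda e_i,u\rangle)=\beta(u)$, and by independence $\mathbb E\,\chi(\langle Y_\ell,u\rangle)=\beta(u)^\ell$. The left side of the lemma therefore equals

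$$\mathbb E\Big[\chi(\langle Y_\ell,v\rangle)\sum_{c\in C}\chi(\langle z-Y_\ell,c\rangle)\Big].$$

The inner sum is $|C|$ if $z-Y_\ell\in C^\perp$. Otherwise $\langle z-Y_\ell,c\rangle$ takes each value in $F_q$ equally often, and the sum is $0$. □

Theorems 1 and 2 are trivial when $n\le K$: the tester reads all of $v$, and the corrector returns $v_i$, since $\delta(v,c)\le 1/(4K)$ forces $v=c$. From now on we assume $n>K$, so that $n^{\gamma/2}\ge2$ and $n\ge 2$. Set $\eta=1/(8n)$, and note that

$$\frac{1+\eta}{1-\eta}\le1+4\eta=1+\frac1{2n}.\tag{1}$$

**Lemma 5.** *If $C$ is $n^t$-sparse and $n^{-\gamma}$-biased, then for every $\ell\ge k$ and $z\in F_q^n$,*

$$1-\eta\ \le\ |C|\cdot\Pr[Y_\ell\in z+C^\perp]\ \le\ 1+\eta.$$

*Proof.* Take $v=0$ in Lemma 4. The term $c=0$ equals $1$. Every other codeword has $|\beta(c)|\le2n^{-\gamma}\le n^{-\gamma/2}$, so the remaining terms have total absolute value at most $n^{t-\gamma k/2}\le n^{-4}\le\eta$. □

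In particular, the two algorithms below condition on events of positive probability.

## 3 Local Testing

The tester checks one random low-weight constraint of the code.

$T^v$:

- Sample $y$ from the distribution of $Y_{k+1}$ conditioned on $Y_{k+1}\in C^\perp$.
- Accept if $\langle y,v\rangle=0$, and reject otherwise.

**Proof of Theorem 1.** The tester makes at most $k+1$ queries and accepts every codeword. Let $v\notin C$, so that $\delta=\delta(v,C)\ge1/n$, and let $\mathrm{Rej}(v)$ be the rejection probability. Define the moments

$$S_\ell(v)=\sum_{c\in C}\beta(v-c)^\ell.$$

For $\ell\ge k$, Lemmas 4 and 5 with $z=0$ give $S_\ell(0)=|C|\Pr[Y_\ell\in C^\perp]\in[1-\eta,1+\eta]$ and

$$\frac{S_\ell(v)}{S_\ell(0)}=\mathbb E\big[\chi(\langle Y_\ell,v\rangle)\ \big|\ Y_\ell\in C^\perp\big].\tag{2}$$

We make three observations.

1. $1-2\,\mathrm{Rej}(v)\le S_{k+1}(v)/S_{k+1}(0)$. This follows from (2), because $\chi(\langle y,v\rangle)$ equals $1$ when the tester accepts and always has real part at least $-1$.
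2. $S_{k+1}(v)\le(1-\delta)S_k(v)$. Indeed, $\beta(v-c)\le1-\delta$ for every $c\in C$, and $\beta(v-c)^k\ge0$ because $k$ is even.
3. $S_k(v)\le S_k(0)$. This follows from (2), because $|\chi|=1$.

Combining them with (1) and $1/n\le\delta$, we get

$$1-2\,\mathrm{Rej}(v)\ \le\ (1-\delta)\frac{S_k(0)}{S_{k+1}(0)}\ \le\ (1-\delta)\Big(1+\frac\delta2\Big)\ \le\ 1-\frac\delta2.$$

Hence $\mathrm{Rej}(v)\ge\delta/4$. □

## 4 Self-correctability

The corrector is that of [5], with independent steps in place of a dual codeword of fixed weight.

$SC^v(i)$:

- Sample $y$ from the distribution of $Y_{k+1}$ conditioned on $Y_{k+1}\in e_i+C^\perp$.
- Return $\langle y,v\rangle$.

**Proof of Theorem 2.** Let $c\in C$ satisfy $\delta(v,c)\le\tau=1/(4K)$. Let $A$ be the event $Y_{k+1}\in e_i+C^\perp$, and let $B_j$ be the event that the $j$-th step uses a coordinate where $v$ and $c$ differ. On $A$ we have $\langle Y_{k+1},c\rangle=c_i$, so the output is correct unless some $B_j$ occurs.

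Once the $j$-th step is fixed, $A$ says that the sum of the other $k$ steps lies in a specified coset of $C^\perp$. Lemma 5 therefore gives $\Pr[A\cap B_j]\le\tau(1+\eta)/|C|$. It also gives $\Pr[A]\ge(1-\eta)/|C|$. By (1), the error probability is at most

$$\sum_{j=1}^{k+1}\Pr[B_j\mid A]\ \le\ (k+1)\,\tau\,\Big(1+\frac1{2n}\Big)\ \le\ \frac5{16}\ <\ \frac13.\qquad\square$$

## 5 Removing the small bias condition

In this section we assume only that $C$ is $n^t$-sparse and that $\delta(C)\ge1-\frac1q-n^{-\gamma}$. A nonzero codeword still has $\beta(c)\le n^{-\gamma/2}$, but $\beta(c)$ may now be far below zero. We damp the negative values by the standard device of making a random walk lazy.

A *lazy step* is $0$ with probability $1/2$, and a step otherwise. Let $Y_{\ell,m}$ be the sum of $\ell$ steps and $m$ lazy steps, all independent. Then

$$\mathbb E\,\chi(\langle Y_{\ell,m},u\rangle)=p_{\ell,m}(\beta(u)),\qquad\text{where}\quad p_{\ell,m}(x)=x^\ell\Big(\frac{1+x}2\Big)^m.$$

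So Lemma 4 holds, with the same proof, for $Y_{\ell,m}$ and $p_{\ell,m}(\beta(v-c))$ in place of $Y_\ell$ and $\beta(v-c)^\ell$. The next lemma replaces Lemma 5.

**Lemma 6.** *Let $\eta_m=\eta+2^{1-m}$. For $C$ as above, every $\ell\ge k+1$, every $m\ge0$ and every $z\in F_q^n$,*

$$1-\eta_m\ \le\ |C|\cdot\Pr[Y_{\ell,m}\in z+C^\perp]\ \le\ 1+\eta_m.$$

*Proof.* As in Lemma 5, the nonzero codewords with $\beta(c)\ge0$ contribute at most $\eta$ to $\sum_{c\in C}\beta(c)^{k+1}$. By Lemma 4, the whole sum equals $|C|\Pr[Y_{k+1}\in C^\perp]$ and is thus nonnegative. Since $k+1$ is odd, it follows that

$$\sum_{c\in C:\ \beta(c)<0}|\beta(c)|^{k+1}\le1+\eta\le2.$$

Now $|p_{\ell,m}(x)|$ is at most $x^{k+1}$ on $[0,1]$, and at most $2^{-m}|x|^{k+1}$ on $[-1,0]$. Hence $\sum_{c\ne0}|p_{\ell,m}(\beta(c))|\le\eta+2^{1-m}$. The claim follows from the lazy form of Lemma 4 with $v=0$. □

**Proof of Theorem 3.** Let $\tau=1/(6(k+6))$ and $N=\max\{K,2/\tau\}$. We take $s=1/4$ and $\tau'=1/(2N)\le\tau$. Lengths $n\le N$ are trivial as before, using at most $N$ queries, so assume $n>N$.

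*Self-correction.* Run the corrector of Section 4 with $Y_{k+2,4}$ in place of $Y_{k+1}$, and suppose that $\delta(v,c)\le\tau$. Before conditioning, each of the $k+6$ summands uses a corrupted coordinate with probability at most $\tau$. Removing one summand leaves a copy of $Y_{k+1,4}$ or of $Y_{k+2,3}$, and $\eta_4\le\eta_3\le1/3$. The proof of Theorem 2, with Lemma 6 in place of Lemma 5, bounds the error probability by

$$(k+6)\,\tau\cdot\frac{1+1/3}{1-1/3}=\frac13.$$

When $v=c$, the corrector never errs.

*Testing.* Let $m$ be the least integer with $2^{1-m}\le\tau/16$. Since $n>2/\tau$, we have $\eta_m\le\tau/8$. The tester performs two checks and rejects if either fails:

- Run the tester of Section 3 with $Y_{k+3,m}$ in place of $Y_{k+1}$.
- Pick $i\in[n]$ uniformly, run the corrector above at $i$, and check that it returns $v_i$.

It makes at most $2k+m+10$ queries and accepts every codeword. Let $v\notin C$ and $\delta=\delta(v,C)$.

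If $\delta\le\tau$, let $c$ be a nearest codeword. With probability $\delta$ we have $v_i\ne c_i$, so the second check fails with probability at least $2\delta/3$.

If $\delta>\tau$, redefine $S_\ell(v)=\sum_{c\in C}p_{\ell,m}(\beta(v-c))$. Then (2) holds for $Y_{\ell,m}$ when $\ell\ge k+1$. Moreover, $p_{k+2,m}\ge0$ on $[-1,1]$ and $p_{k+3,m}(x)=x\,p_{k+2,m}(x)$. So the three observations of Section 3 apply with $k+2$ in place of $k$. By Lemma 6, the probability $R$ that the first check fails satisfies

$$1-2R\ \le\ (1-\delta)\frac{1+\eta_m}{1-\eta_m}\ \le\ (1-\delta)\Big(1+\frac\tau2\Big)\ \le\ 1-\frac\delta2.$$

In both cases the tester rejects with probability at least $\delta/4$. The theorem follows with $K'=\max\{N,\,2k+m+10\}$. □

## 6 Conclusion and future work

For sparse linear codes with small bias, both local properties follow from one character identity. Independent steps turn Krawtchouk polynomials into powers, and the inequality $S_k(v)\le S_k(0)$ removes the need to estimate the weight distribution of a coset. Lazy steps extend the argument to sparse codes of distance at least $1-\frac1q-n^{-\gamma}$. For large $n$, all our algorithms make $O(1+(t+1)/\gamma)$ queries. We have not optimized the implied constant, and it would be interesting to determine the least number of queries that suffices for given $t$ and $\gamma$.
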